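# Damped Newton Is Not Optimal for Square Nonlinear Systems in Any Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shi and Wang showed that approaching the feasible set of a smooth regular constraint takes order $\kappa=L_c\Delta_c/\sigma^2$ first-order oracle calls, the cost of the damped Newton method. Their hard instance is one equation in many unknowns. We ask whether this cost is necessary for $n$ equations in $n$ unknowns when $n$ is fixed, and show that it is not, for any $n$. Under the same iteration-wise Jacobian regularity, a randomized method reaches $\epsilon$-feasibility in $O_n(\kappa^{1-2^{1-n}}\log^2\kappa+\log\log\frac{\sigma^2}{L_c\epsilon})$ expected calls. It needs no convexity, monotonicity or upper bound on the Jacobian. The analysis uses the area formula to show that random sampling makes fast progress wherever path following is slow. We also prove that $\widetilde\Omega(\kappa^{1/4})$ calls are necessary for every $n\ge2$, even when the Jacobian is regular everywhere. In contrast, systems with at least six more unknowns than equations have complexity $\Theta(\kappa)$ in fixed dimension.

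## 1 Introduction

We study the oracle complexity of the feasibility problem

$$\text{find } x\in\mathbb R^n \quad\text{such that}\quad c(x)=0, \tag{1}$$

where $c:\mathbb R^n\to\mathbb R^m$ has an $L_c$-Lipschitz Jacobian and $m\le n$. Let $\Delta_c$ bound the initial violation, let $\sigma$ bound the smallest singular value of the Jacobian from below, and set

$$\kappa=\frac{L_c\Delta_c}{\sigma^2}.$$

The damped Newton method finds a point with $\|c(x)\|\le\epsilon$ in

$$O\Big(\kappa+\log\log\frac{\sigma^2}{L_c\epsilon}\Big)$$

evaluations of $c$ and its Jacobian [14, 15]. Shi and Wang [15] proved a matching lower bound for deterministic methods, with regularity imposed only at the queried points. The instance behind their term $\kappa$ has one equation and order $\kappa^2$ unknowns.

The large dimension is not essential. A recent lower bound for stationary points [18] implies that one equation in seven unknowns is already as hard, even for randomized methods (see Section 5). One might therefore expect the same for square systems, $m=n$, the classical setting of Newton's method. This leads to the following question.

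*Is there a fixed dimension in which the damped Newton rate is optimal for square systems?*

The answer is no. For every fixed $n\ge2$, the expected number of calls needed to reach the region of quadratic convergence satisfies

$$\begin{aligned}
&m=n: && O_n\big(\kappa^{1-2^{1-n}}\log^2\kappa\big)\quad\text{and}\quad \Omega\big(\kappa^{1/4}\log^{-3/2}\kappa\big),\\
&m\le n-6: && \Theta(\kappa).
\end{aligned}$$

Thus one equation in seven unknowns is polynomially harder than a square system of any fixed size.

The speedup comes from a dichotomy. Suppose that we follow the preimage of a random ray in the space of constraint values. Where the Jacobian has a very large singular value, we can eliminate a variable and take a long step by solving a problem of lower dimension. Everywhere else the determinant is not very large. If the ray tends to spend much time in that second region, then the points of smaller residual occupy a large volume, and random sampling finds them. The last implication needs $m=n$. For $m<n$, the lifted rays sweep out only an $m$-dimensional set.

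### 1.1 Related work

**Upper bounds for regular systems.** The estimate $O(\kappa)$ for the global phase was obtained by Nesterov [12] for a modified Gauss–Newton method and by Polyak and Tremba [14] for damped Newton. Faster rates are known under additional structure, such as monotonicity [11] or convexity [17]. Grid methods scale poorly: at the resolution allowed by smoothness, the search region has order $\kappa^{n/2}$ cells and a cross-section has order $\kappa^{(n-1)/2}$, which gives no gain once $n\ge3$. We know of no earlier $o(\kappa)$ bound for general regular square systems in any dimension $n\ge3$.

**Lower bounds and fixed dimension.** The closest work is [15]. Yudin and Gasnikov [17] proved an $\Omega(\kappa)$ bound under global regularity for methods satisfying a span condition, again with one equation in growing dimension. For stationary points of smooth functions, gradient descent can be beaten in the plane [10]. Randomized methods beat it up to dimension five, and its exponent is optimal from dimension six onward [13, 18]. Our result shows that square systems have no such critical dimension.

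**Techniques.** Sampling before descending is due to Aldous [1], and it also underlies the algorithms in [13]. Averaging the cost of lifted paths goes back to Shub and Smale [16]. We also use Lyapunov–Schmidt elimination, the idea of arclength continuation [2], and the ordering from Ekeland's variational principle [5]. Our lower bound follows the hidden-path approach of [9, 4], uses an unpredictable path in the spirit of [3, 8], and borrows the candidate-query argument of [18]. The new ingredients are the recursion on singular values, the inequality that ties the cost of continuation to the gain from sampling, and the hard diffeomorphism.

### 1.2 Contributions

(i) **A faster method in every dimension.** We give a randomized method for square systems with exponent $1-2^{1-n}$ in $\kappa$ (Theorem 1). Regularity is needed only at its queries, so $c$ need not be injective.

(ii) **A polynomial lower bound.** For $n\ge2$, even halving the residual of a globally regular map can require $\widetilde\Omega(\kappa^{1/4})$ calls (Theorem 2). The two exponents do not match, and we do not determine the optimal one.

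(iii) **Separation from underdetermined systems.** We show that the fixed-dimensional complexity depends polynomially on whether the system is square. We also show that a nearly linear lower bound for square systems needs dimension at least $(1-o(1))\log_2\log\kappa$ (Corollary 1).

## 2 Preliminaries

This section fixes the problem class, the oracle and the complexity measure. It then records the local elimination lemma used in the upper bound.

### 2.1 Problem class

Vector norms are Euclidean and matrix norms are operator norms. We write $J(x)=\nabla c(x)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless a subscript says otherwise.

**Definition 1.** The class $\mathcal P_{n,m}(L_c,\Delta_c)$ consists of the pairs $P=(c,x_0)$, with $c:\mathbb R^n\to\mathbb R^m$ differentiable, such that

$$\|c(x_0)\|\le\Delta_c,\qquad \|J(x)-J(x')\|\le L_c\|x-x'\|\quad\text{for all }x,x'.$$

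The existence of a root is not part of the definition.

### 2.2 Local oracle and randomized methods

A query at $x$ returns $(c(x),J(x))$. A randomized method $\mathsf A$ first queries $x_0$. It chooses each later query from the parameters $(n,m,L_c,\Delta_c,\sigma,\epsilon)$, the earlier answers and an independent random seed.

### 2.3 Iteration-wise regularity and oracle complexity

A point $x$ is *regular* if $\sigma_{\min}(J(x))\ge\sigma$ and *irregular* otherwise. It is *$\epsilon$-feasible* if $\|c(x)\|\le\epsilon$. The iteration-wise condition of [15] says that all queried points are regular. We build it into the stopping time.

**Definition 2.** Let $T_\epsilon(\mathsf A,P)$ be the number of calls up to and including the first query that is $\epsilon$-feasible or irregular. Set

$$\mathcal T_\epsilon(n,m)=\inf_{\mathsf A}\ \sup_{P\in\mathcal P_{n,m}(L_c,\Delta_c)}\mathbb E\,T_\epsilon(\mathsf A,P).$$

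On a run that satisfies iteration-wise regularity, $T_\epsilon$ is the time needed to reach feasibility. In particular, an upper bound on $\mathcal T_\epsilon(n,n)$ applies to globally regular maps, which are diffeomorphisms by Hadamard's theorem [7].

### 2.4 Normalization and local charts

Until the end of Section 3, let $m=n\ge2$. Replacing $c(x)$ by $\frac{L_c}{\sigma^2}c(\frac{\sigma}{L_c}x)$, we assume

$$L_c=\sigma=1,\qquad \|c(x_0)\|\le\kappa.$$

Let $s_1(x)\le\dots\le s_n(x)$ be the singular values of $J(x)$. Each is 1-Lipschitz in $x$. Put $s_{n+1}=\infty$.

The whole method *halts* as soon as any of its procedures queries an irregular point. Every point returned by a procedure has been queried and is therefore regular. We fix two tolerances,

$$\eta=10^{-3},\qquad \zeta=10^{-4}.$$

Take a queried point $z$, an integer $0\le d\le n$ and a finite number $s$ with $1\le s\le s_{d+1}(z)$. Write $J(z)=U\Sigma V^\top$ with increasing singular values. Let $U_-,V_-$ hold the first $d$ singular vectors, and let $U_+,V_+,\Sigma_+$ be the remaining blocks. The *chart* $(z,d,s)$ is the map

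$$\Psi(x)=\big(V_-^\top(x-z),\ U_+^\top(c(x)-c(z))\big)\qquad\text{on } B=\{x:\|x-z\|\le s/4\}.$$

A pair $(\xi,w)\in\mathbb R^d\times\mathbb R^{n-d}$ is *admissible* if $\|\xi\|+\|w\|/s\le s/8$.

**Lemma 1.** *The chart has the following properties.*

*(i) $\Psi$ is injective, and $|\det\nabla\Psi(x)|\ge2^{-n}\prod_{i>d}s_i(x)$ on $B$.*

*(ii) Each admissible pair has a preimage $X(\xi,w)\in B$. The map $X$ is $C^1$, $X(0,0)=z$, and*

$$\|X(\xi,w)-X(\xi',w')\|\le\tfrac43\big(\|\xi-\xi'\|+\|w-w'\|/s\big).$$

*(iii) Given an admissible pair, $O(\log 2s)$ calls produce a queried point $\widetilde X$ with $\|\widetilde X-X\|\le\zeta$ and $\|c(\widetilde X)-c(X)\|\le\zeta$.*

*Proof.* With $W=[V_-,\ V_+\Sigma_+^{-1}]$ we have

$$W\nabla\Psi(x)=I+V_+\Sigma_+^{-1}U_+^\top(J(x)-J(z)),$$

and the last term has norm at most $1/4$ on $B$. Hence $\|W\Psi(x)-W\Psi(x')\|\ge\frac34\|x-x'\|$, which gives injectivity and the Lipschitz estimate. Also $|\det\nabla\Psi(x)|\ge(3/4)^n\prod_{i>d}s_i(z)$. Since $s_i(x)\le\frac54s_i(z)$ for $i>d$, part (i) follows.

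The map $\Theta(x)=x-W(\Psi(x)-(\xi,w))$ is a $\frac14$-contraction on $B$, and $\|\Theta(z)-z\|\le s/8$. It therefore has a fixed point $X$ in the interior of $B$. The inverse function theorem completes (ii).

Let $z_i$ be the iterates of $\Theta$ from $z$. Since $J(z)\nabla\Theta(x)=-U_+U_+^\top(J(x)-J(z))$, we have $\|J(z)(z_{i+1}-X)\|\le\frac s4\|z_i-X\|$. Thus

$$\|c(z_{i+1})-c(X)\|\le\tfrac s4\|z_i-X\|+\tfrac s4\|z_{i+1}-X\|\le s^24^{-i},$$

which proves (iii). □

We will use the case $d=0$ in the following form. If $1\le s\le s_1(z)$ and $\|y-c(z)\|\le s^2/8$, then $c(x)=y$ has a solution with

$$\|x-z\|\le\frac{4\|y-c(z)\|}{3s}\le\frac s4,\qquad \tfrac34s_i(z)\le s_i(x)\le\tfrac54s_i(z)\quad(1\le i\le n). \tag{2}$$

## 3 Upper bound for square systems

We first construct a continuation step whose speed is governed by the product $s_1s_2$. We then combine it with sampling and recursion. Finally, we show that the expected number of slow continuation steps is controlled by the expected gain from sampling.

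### 3.1 A continuation step

**Lemma 2.** *Let $y(\tau)$ be a line parametrized with unit speed. Let $z$ be a regular queried point with $\|c(z)-y(0)\|\le\eta$, and let $1\le s\le s_2(z)$. There is a randomized procedure $\mathrm{Step}(z,s)$ that makes $O(\log^2 2s)$ calls and either halts or returns $(z',\tau)$ with*

$$\|c(z')-y(\tau)\|\le\eta,\qquad \max\Big\{\frac1{16},\frac{s}{6400}\Big\}\le\tau\le\frac{s^2}{16},\qquad \|z'-z\|\le15\tau. \tag{3}$$

*Moreover, let*

$$Z(\tau')=\big\{x:\ c(x)=y(\tau'),\ s_1(x)>0,\ \|x-z\|\le\min\{s,\,30\tau'+1\}\big\}.$$

*If $s=s_2(z)$, then with probability at least $1/2$ either the procedure halts or*

$$\int_0^\tau\sum_{x\in Z(\tau')}\frac{1}{s_1(x)s_2(x)}\,d\tau'\ge10^{-7}. \tag{4}$$

*Proof.* **Case I: $s\le400s_1(z)$.** Put $r=\max\{1,s/400\}\le s_1(z)$ and $\tau=r^2/16$. Use the chart $(z,0,r)$ to compute an approximate preimage $z'$ of $y(\tau)$. This is possible because $\tau+\eta\le r^2/8$, and (3) follows from (2).

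By (2), every $\tau'\in[0,\tau]$ has a point $x\in Z(\tau')$. If $s=s_2(z)$, this point satisfies $s_1(x)s_2(x)\le(500r)^2$. The integral in (4) is then at least $1/(16\cdot500^2)$.

**Case II: $s>400s_1(z)$.** Here $s>400$. Use the chart $(z,1,s)$, and let $u,v$ be the single columns of $U_-,V_-$. For $|\xi|\le s/100$ and $0\le\tau\le s^2/200$, the point

$$X_{\xi,\tau}=X\big(\xi,\ U_+^\top(y(\tau)-c(z))\big)$$

is defined, and

$$c(X_{\xi,\tau})-y(\tau)=F(\xi,\tau)\,u \tag{5}$$

for a scalar function $F$. Lemma 1(iii) computes a value $\widetilde F$ within $\zeta$ of $F$. On $B$ we have $\|u^\top J\|\le s_1(z)+s/4\le s/2$. Lemma 1(ii) therefore gives

$$|F(0,0)|\le2\eta,\qquad |F(\xi,\tau)-F(\xi',\tau')|\le s|\xi-\xi'|+2|\tau-\tau'|. \tag{6}$$

Differentiating (5) and using $v^\top\partial_\xi X=1$ yields $|\partial_\xi F|\ge s_1(X_{\xi,\tau})$. The map $(\xi,w)\mapsto U^\top(c(X(\xi,w))-c(z))$ preserves $w$, so its Jacobian determinant is $\partial_\xi F$. This determinant equals $s_1(z)>0$ at the origin, and $\det\nabla X$ has constant sign. Hence $\partial_\xi F$ has the sign of $\det J(X_{\xi,\tau})\det J(z)$.

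Draw $k$ uniformly from the integers in $[s/200,s/100]$. There are at least $s/400$ of them. The rest of the procedure is deterministic. First test whether

$$\widetilde F(k,0)\ge k/2\qquad\text{and}\qquad\widetilde F(-k,0)\le-k/2. \tag{7}$$

*If (7) fails, we force a halt.* On $[0,k]$ or on $[-k,0]$, the difference quotient of $\widetilde F(\cdot,0)$ is at most $0.51$. Repeatedly keep a half with this property, until the length lies in $(0.05,0.1]$. The last interval contains a point $\xi^*$ with $\partial_\xi F(\xi^*,0)<0.6$.

The point $\tilde x$ computed for either endpoint is within $0.14$ of $X_{\xi^*,0}$. If the method has not halted, then $s_1\ge0.86$ on the ball of radius $0.14$ around $\tilde x$. It follows that $\partial_\xi F(\xi^*,0)<0$, and hence that $\det J(\tilde x)\det J(z)<0$. Now bisect the segment $[z,\tilde x]$ according to the sign of $\det J$. A segment of length less than 1 that contains a singular point has irregular endpoints, so the method halts within $O(\log s)$ further calls.

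*If (7) holds, we advance.* Bisect according to the sign of $\widetilde F$ along the polygonal path

$$(k,0)\to(k,ks/2)\to(-k,ks/2)\to(-k,0),$$

until the remaining arc has length at most $\zeta/s$. By (6), an endpoint $(\xi,\tau)$ of this arc satisfies $|F(\xi,\tau)|\le2\zeta$. Return $\tau$ and the computed approximation $z'$ of $X_{\xi,\tau}$. Then $\|c(z')-y(\tau)\|\le3\zeta$. From (6), (7) and Lemma 1(ii),

$$k/5\le\tau\le ks/2,\qquad \|z'-z\|\le3k.$$

This proves (3). Either branch uses $O(\log s)$ chart evaluations.

It remains to prove (4). Let $(z_k,\tau_k)$ be the output for the choice $k$, with $\tau_k=\infty$ if that choice halts. Fix $k$ with $\tau_k<\infty$, and put $h_k=s_1(z_k)/40$. Since $s_1(z_k)\le s/400+3k\le4k$, we have $h_k\le k/10\le\tau_k/2$.

For each $\tau'\in[\tau_k-h_k,\tau_k]$, apply (2) at $z_k$ with parameter $s_1(z_k)$. It gives a solution $x$ of $c(x)=y(\tau')$ within $1/20$ of $z_k$. This solution lies in $Z(\tau')$ and satisfies $s_1(x)\le\frac54s_1(z_k)$ and $s_2(x)\le2s$. These solutions therefore contribute at least $1/(100s)$ to the integral over $[0,\tau_k]$. They also satisfy

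$$\Big|\max\big\{|v^\top(x-z)|,\ 2\tau'/s\big\}-k\Big|<\tfrac12,$$

so different choices of $k$ contribute different pairs $(x,\tau')$.

Order the choices by $\tau_k$. With probability at least $1/2$, the chosen $k$ has rank at least $s/800$. In that event either the procedure halts or the integral in (4) is at least $1/80000$. □

### 3.2 The recursive method

Set

$$b_d=50^d,\qquad \delta_d=2^{1-d},\qquad K=10^8\,(768\,b_n^2)^n.$$

For $2\le d\le n$, the procedure $\mathrm{Solve}_d(x,y^*)$ seeks a point whose residual $R(x')=\|c(x')-y^*\|$ is at most $\eta$. Its input is a regular queried point with

$$s_{d+1}(x)\ge16\,b_d\,R(x). \tag{8}$$

This condition allows $n-d$ variables to be eliminated, and it is vacuous for $d=n$. Within a call we write

$$x'\preceq x\quad\Longleftrightarrow\quad\|x'-x\|\le b_d\big(R(x)-R(x')\big).$$

This relation is transitive. It preserves (8), because $s_{d+1}$ is 1-Lipschitz.

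**Algorithm 1** $\mathrm{Solve}_d(x,y^*)$

1. While $R:=R(x)>16$, set $S=R^{\delta_d}$ and perform the following *round*.
   - **Sampling.** For each $\rho\in\{1,2,4,\dots\}$ with $\rho\le R$, draw $(\xi,w)$ uniformly from the ball of radius $b_d\rho$ around $0\in\mathbb R^n$. Compute $\widetilde X(\xi,w)$ in the chart $(x,d,16b_dR)$ and record it as a candidate.
   - **Continuation.** With probability $S/R$, run Algorithm 2. Record its output, if any, as a candidate.
   - **Update.** If some candidate satisfies $x'\preceq x$, replace $x$ by such a candidate of least residual.
2. While $R(x)>\eta$, replace $x$ by $x+\min\{1,1/R(x)\}\,J(x)^{-1}(y^*-c(x))$.
3. Return $x$.

**Algorithm 2** Continuation along a random ray, with the current $x,R,S$

1. Draw $e$ uniformly from the unit vectors satisfying $\langle e,y^*-c(x)\rangle\ge R/2$. Set $y(t)=c(x)+te$, $H_j=S^{2^{j-1}}$ and $(z,t)=(x,0)$.
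2. While $t<R/4$:
   - If $s_{j+1}(z)\ge32b_jH_j$ for some $2\le j<d$, take the least such $j$. Replace $z$ by $\mathrm{Solve}_j(z,y(t+H_j))$ and $t$ by $t+H_j$.
   - Otherwise call $\mathrm{Step}(z,\min\{s_2(z),S\})$ on the line $\tau\mapsto y(t+\tau)$, and replace $(z,t)$ by $(z',t+\tau)$. If this would bring the number of such calls above $KR/S$, abandon the ray instead.
3. Return $z$.

The choice of $e$ gives $\|y(t)-y^*\|^2\le R^2-Rt+t^2$. Hence

$$\|y(t)-y^*\|\le R-t/4,\qquad 0\le t\le R/2. \tag{9}$$

**Lemma 3.** *Under (8), all chart evaluations and procedure calls in $\mathrm{Solve}_d$ satisfy their hypotheses. Any returned point $x'$ satisfies $x'\preceq x$ and $R(x')\le\eta$. Throughout Algorithm 2,*

$$\|c(z)-y(t)\|\le\eta,\qquad \|z-x\|\le2b_{d-1}t,\qquad t\le R/2. \tag{10}$$

*A completed ray returns $z\preceq x$ with $R(z)\le R-R/20$.*

*Proof.* We use induction on $d$. The sampled pairs are admissible because $\|\xi\|+\|w\|\le2b_dR$.

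A recursive call starts with residual at most $H_j+\eta\le2H_j$, so it satisfies its version of (8). By induction it moves $z$ by at most $2b_jH_j$. Together with (3), this proves the first two parts of (10). Each increment of $t$ is at most $R/4$, since $H_j\le\sqrt R\le R/4$ for $j<d$ and $S^2\le R$. This proves the third part.

At the end of a ray, $t\ge R/4\ge4$. By (9), $R(z)\le R-t/4+\eta\le R-t/5$. By (10), $\|z-x\|\le b_dt/25$. Hence $z\preceq x$.

Finally, a damped Newton step has length at most $\min\{R,1\}$. By Taylor's theorem it lowers the residual by at least $\frac12\min\{R,1\}$. Thus every update of $x$ respects $\preceq$. □

### 3.3 Sampling versus continuation

Fix a round, with its values $x,R,S$. Define

$$A=\Big\{x':\ s_1(x')>0,\ \|x'-x\|\le\tfrac{b_d}{10}\|c(x')-c(x)\|\Big\}.$$

For each scale $\rho$ of the round, let $Y_\rho$ consist of the points $c(x)+te$ such that $e$ is allowed in Algorithm 2 and $\rho/2<t\le\min\{\rho,R/2\}$. Put $A_\rho=A\cap c^{-1}(Y_\rho)$.

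The set $A_\rho$ lies in the domain of the sampling chart $\Psi$, and $\Psi(A_\rho)$ lies in the sampling ball of radius $b_d\rho$. Let $p_\rho$ be the probability that the draw at scale $\rho$ falls in $\Psi(A_\rho)$, and set

$$G=\sum_\rho\rho\,p_\rho.$$

When we measure the decrease of the residual, a halt counts as a decrease to zero.

**Lemma 4.** *(i) The expected decrease of the residual in the round is at least $G/20$.*

*(ii) Suppose that $G\le S$, and run Algorithm 2 without the rule for abandoning the ray. Its expected number of calls of $\mathrm{Step}$, excluding those inside recursive calls, is at most $KR/(2S)$.*

*Proof.* (i) Suppose that the draw at scale $\rho$ falls in $\Psi(A_\rho)$. Then its preimage $X$ lies in $A_\rho$. Put $t=\|c(X)-c(x)\|>\rho/2$. By (9),

$$R(\widetilde X)\le R-t/4+\zeta\le R-t/5,\qquad \|\widetilde X-x\|\le b_dt/10+\zeta\le b_dt/5.$$

So $\widetilde X\preceq x$, and the round gains at least $\rho/10$. The largest successful scale is at least half the sum of all successful scales. Taking expectations proves (i).

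(ii) Define

$$\mu(y)=\sum_{x'\in A,\ c(x')=y}\frac1{s_1(x')\cdots s_d(x')},\qquad M(e)=\int_1^{R/2}\mu(c(x)+te)\,dt.$$

We first bound $\mathbb EM(e)$. The area formula [6, Section 3.3] states that

$$\int h(x')\,|\det J(x')|\,dx'=\int\sum_{c(x')=y}h(x')\,dy$$

for Borel functions $h\ge0$. Together with Lemma 1(i), it gives

$$\int_{Y_\rho}\mu(y)\,dy=\int_{A_\rho}\prod_{i>d}s_i(x')\,dx'\le2^n\operatorname{vol}\Psi(A_\rho)=2^n\omega_n(b_d\rho)^np_\rho,$$

where $\omega_n$ is the volume of the unit ball. The allowed directions form a spherical cap of chordal radius 1. At most $3^n$ such caps cover the sphere, so this cap has area at least $3^{-n}n\omega_n$. Polar coordinates now yield

$$\mathbb EM(e)\le\sum_\rho\frac{3^n}{n\omega_n(\rho/2)^{n-1}}\int_{Y_\rho}\mu(y)\,dy\le(12b_d)^nG. \tag{11}$$

Next we count the calls of Step. By (3), at most 16 calls begin with $t<1$, and at most $3200R/S$ calls begin with $s_2(z)\ge S$. Call the remaining ones *slow*.

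Consider a slow call from $(z,t)$ and a point $x'\in Z(\tau')$. By (10) and $t\ge1$,

$$\|x'-x\|\le2b_{d-1}t+30\tau'+1\le\tfrac{b_d}{10}(t+\tau'),$$

so $x'\in A$. No recursive call was available at $z$, and $\|x'-z\|\le s_2(z)$. Hence $s_{j+1}(x')\le2s_{j+1}(z)\le64b_jH_j$ for $2\le j<d$. Since $\prod_{j=2}^{d-1}H_j=S^{2^{d-1}-2}=R/S^2$, we obtain

$$s_3(x')\cdots s_d(x')\le D:=(64b_d)^d\,\frac R{S^2}.$$

Condition on $e$ and on everything before this call. By Lemma 2, with probability at least $1/2$ the call either halts or traverses an interval over which $\mu(y(\cdot))$ has integral at least $10^{-7}/D$. The traversed intervals have disjoint interiors and lie in $[1,R/2]$, and there is at most one halt. Summing over the slow calls gives

$$\tfrac12\,\mathbb E[\text{number of slow calls}]\le1+10^7D\,\mathbb EM(e).$$

By (11) and $G\le S$, the expected number of all calls is at most

$$18+3200\frac RS+2\cdot10^7(768b_n^2)^n\frac RS\le\frac{KR}{2S}.\qquad\square$$

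### 3.4 Feasibility upper bound

**Proposition 1.** *Under (8), $\mathrm{Solve}_d$ with initial residual $R_0$ halts or returns after at most*

$$C_d\,(2+R_0)^{1-\delta_d}\log^2(2+R_0)$$

*oracle calls in expectation, where $C_2\le\dots\le C_n\le2^{O(n^2)}$.*

*Proof.* We use induction on $d$, with $C_1=0$. In particular, all recursive calls end almost surely.

*Number of rounds.* If $G>S$, Lemma 4(i) gives an expected decrease of at least $S/20$. If $G\le S$, Lemma 4(ii) and Markov's inequality show that a ray is abandoned with probability at most $1/2$. By Lemma 3, the expected decrease is then at least

$$\frac SR\cdot\frac12\cdot\frac R{20}=\frac S{40}.$$

For $0\le R'\le R$, concavity gives

$$R^{1-\delta_d}-(R')^{1-\delta_d}\ge(1-\delta_d)R^{-\delta_d}(R-R')\ge\frac{R-R'}{2S}.$$

Each round therefore lowers $R^{1-\delta_d}$ by at least $1/80$ in conditional expectation. The expected number of rounds is at most $80R_0^{1-\delta_d}$.

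*Cost of a round.* Sampling takes $O(n\log^2R)$ calls. The calls of Step along a ray take $O(K(R/S)\log^2R)$ in total. Since $H_j^{\delta_j}=S$ and $2+2H_j\le4H_j\le R$, a recursive call has conditional expected cost at most

$$4C_{d-1}\frac{H_j}{S}\log^2R.$$

The lengths $H_j$ of the recursive calls along a ray sum to at most $R/2$, and a ray is run with probability $S/R$. A round therefore costs at most $(2C_{d-1}+O(K))\log^2R$ in conditional expectation.

The final damped Newton phase takes $O(1)$ calls. We may thus take $C_d=160C_{d-1}+O(K)$, and $K=2^{O(n^2)}$. □

**Theorem 1.** *Let $n\ge2$, $\kappa=L_c\Delta_c/\sigma^2\ge2$ and $0<\epsilon\le\sigma^2/(2L_c)$. There is a randomized method $\mathsf A$ such that every $P\in\mathcal P_{n,n}(L_c,\Delta_c)$ satisfies*

$$\mathbb E\,T_\epsilon(\mathsf A,P)\le2^{O(n^2)}\,\kappa^{1-2^{1-n}}\log^2\kappa+\log_2\log_2\frac{\sigma^2}{L_c\epsilon}.$$

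*On every run that satisfies iteration-wise regularity, the point at which it stops is $\epsilon$-feasible.*

*Proof.* Normalize as in Section 2.4, query $x_0$ and run $\mathrm{Solve}_n(x_0,0)$. Proposition 1 bounds the cost of this stage. Unless the method has halted, continue with full Newton steps. At a regular point, such a step replaces the residual $R$ by at most $R^2/2$. After $i$ steps the residual is at most $2^{-2^i}$, and the normalized tolerance is $L_c\epsilon/\sigma^2$. □

**Remark 1.** The work between queries is linear algebra on $n\times n$ matrices and elementary sampling. The constants are large, however, so the theorem concerns asymptotic complexity and not practical performance.

## 4 Lower bound for square systems

For $n=1$ and a globally regular $c$, bisection reduces the global phase to $O(\log\kappa)$ calls. We now show that polynomial dependence on $\kappa$ is unavoidable from $n=2$ onward. The hard map is the identity outside a thin tube around a random curve, and it slides points along the curve inside the tube.

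### 4.1 Hard instance

Let $N=2^\ell$ with $\ell\ge2$. Fix smooth functions $\beta,\psi:\mathbb R\to[0,1]$. The function $\beta$ is supported in $[0,3]$ and equals 1 on $[1,2]$. The function $\psi$ is supported in $[-1,1]$ and equals 1 on $[-\frac12,\frac12]$. With independent $\theta_{j,i}$ uniform on $[0,1]$, set

$$\gamma(u)=128\sum_{j=0}^{\ell-1}2^j\sum_{i\ge1}\theta_{j,i}\,\beta(2^{-j}u-i).$$

For $(u,v)\in\mathbb R^2$, define

$$p=v-\gamma(u),\qquad \bar u=u-N\psi(p),\qquad \Phi(u,v)=\big(\bar u,\ p+\gamma(\bar u)\big). \tag{12}$$

Call $(u,v)$ a *hit* if $|p|<1$ and a *miss* otherwise.

**Lemma 5.** *For an absolute constant $C\ge1$, every realization satisfies the following.*

*(i) $\sigma_{\min}(\nabla\Phi)\ge1/(CN\ell^2)$ everywhere, and $\nabla\Phi$ is $CN^2\ell^2$-Lipschitz.*

*(ii) At a miss, $\Phi(u,v)=(u,v)$ and $\nabla\Phi=I$. At any point $(u,v)$, the oracle answer and whether the point is a hit depend only on the restriction of $\gamma$ to $(-\infty,u]$.*

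*(iii) $\|\Phi(0,1)\|=1$, and every point with $\|\Phi(u,v)\|\le\frac12$ is a hit with $u\ge N-\frac12$.*

*Proof.* At most three bumps of each level are nonzero at any point. Hence $|\gamma'|=O(\ell)$ and $|\gamma''|=O(1)$. It follows that $\|\nabla\bar u\|=O(N\ell)$ and $\|\nabla^2\bar u\|=O(N\ell^2)$. Since $\ell\le N$, the chain rule gives $\|\nabla\Phi\|=O(N\ell^2)$ and $\|\nabla^2\Phi\|=O(N^2\ell^2)$. The map $\Phi$ is a composition of three shears, so $\det\nabla\Phi=1$ and $\sigma_{\min}(\nabla\Phi)=1/\|\nabla\Phi\|$. This proves (i).

Part (ii) holds because $\psi(p)=\psi'(p)=0$ at a miss and $\bar u\le u$ everywhere.

For (iii), note that $\gamma=0$ on $(-\infty,1]$, so $(0,1)$ is a miss. If $\|\Phi(u,v)\|\le\frac12$, then $|\bar u|\le\frac12$ and $\gamma(\bar u)=0$. Therefore $|p|\le\frac12$ and $u=\bar u+N$. □

### 4.2 Feasibility lower bound

**Lemma 6.** *Any randomized method queries a point with $\|\Phi\|\le\frac12$ among its first $N/4$ calls with probability at most $1/8$.*

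*Proof.* Maintain an integer pointer $a$, initially 0. After a miss, replace it by $a+1$. After a hit at $(u,v)$, replace it by $\max\{a+1,\lceil u\rceil\}$. In both cases cap it at $N$. By Lemma 5(iii), success forces the pointer to reach $N$.

Fix $0\le a<N$. Let $\mathcal F_a$ be generated by the seed and by the $\theta_{j,i}$ with $2^ji\le a$. These variables determine $\gamma$ on $(-\infty,a]$. Simulate the method, answering queries with $u\le a$ correctly and treating all others as misses. Let $(u_a,v_a)$ be the query made when the simulated pointer equals $a$, or $(0,0)$ if that never happens. This point is $\mathcal F_a$-measurable.

If the true pointer takes the value $a$, then all earlier hits had $u\le a$. In that case the simulation is exact so far, and the next true query is $(u_a,v_a)$. It advances the pointer by at most $2+E_a$, where

$$E_a=g_a\,\mathbf 1\{g_a\ge2\text{ and }(u_a,v_a)\text{ is a hit}\},\qquad g_a=\min\{u_a-a,N\}.$$

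Suppose that $g_a\ge2$. Choose $0\le j<\ell$ with $2^{j+1}\le g_a<2^{j+2}$, and put $i=\lfloor2^{-j}u_a\rfloor-1$. Then $2^ji>a$ and $\beta(2^{-j}u_a-i)=1$. Given $\mathcal F_a$ and all coefficients other than $\theta_{j,i}$, the value $\gamma(u_a)$ is uniform on an interval of length $128\cdot2^j>32g_a$. A hit therefore has conditional probability at most $1/(16g_a)$, and $\mathbb EE_a\le1/16$.

Success within $N/4$ calls implies $\sum_{a<N}E_a\ge N/2$. Markov's inequality bounds the probability of this event by $1/8$. □

**Theorem 2.** *Let $n\ge2$ and $0<\epsilon\le\Delta_c/2$, and let $\kappa$ exceed an absolute constant. For every randomized method $\mathsf A$, there is an instance $P\in\mathcal P_{n,n}(L_c,\Delta_c)$ with $\sigma_{\min}(J(x))\ge\sigma$ for all $x$ such that*

$$\mathbb E\,T_\epsilon(\mathsf A,P)=\Omega\Big(\frac{\kappa^{1/4}}{\log^{3/2}\kappa}\Big).$$

*Proof.* Extend $\Phi$ by the identity in the other $n-2$ coordinates. Take the largest $N=2^\ell$ with $C^3N^4\ell^6\le\kappa$, and set

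$$c(x)=\Delta_c\Phi(\lambda x),\qquad \lambda=\frac{CN\ell^2\sigma}{\Delta_c},\qquad x_0=\lambda^{-1}(0,1,0,\dots,0).$$

By Lemma 5, $\|c(x_0)\|=\Delta_c$ and every point is regular. The Jacobian has Lipschitz constant at most $C^3N^4\ell^6\sigma^2/\Delta_c\le L_c$. By Lemma 6, the expectation of $T_\epsilon$ over the instance and the seed is at least $7N/32$. Some realization attains this bound, and $N=\Omega(\kappa^{1/4}\log^{-3/2}\kappa)$. □

## 5 Comparison with underdetermined systems

We use the following result of Zhou, Liu and Suzuki [18, Corollary 8]. Let the dimension be at least 7, and let $L\Delta/\sigma^2$ exceed an absolute constant. Suppose that a randomized method with value and gradient queries finds a point with $\|\nabla f\|<\sigma$, with probability at least $1/2$, for every $f$ with $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$. Then its query budget is $\Omega(L\Delta/\sigma^2)$.

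**Corollary 1.** *Let $\epsilon=\sigma^2/(2L_c)$ and $\kappa\to\infty$.*

*(i) If $n-m\ge6$, then $\mathcal T_\epsilon(n,m)=\Theta(\kappa)$.*

*(ii) For every fixed $n\ge2$,*

$$\Omega\big(\kappa^{1/4}\log^{-3/2}\kappa\big)\le\mathcal T_\epsilon(n,n)\le O_n\big(\kappa^{1-2^{1-n}}\log^2\kappa\big).$$

*(iii) Fix $\alpha\in(0,1)$. For all large $\kappa$ and all $2\le n\le(1-\alpha)\log_2\log\kappa$,*

$$\mathcal T_\epsilon(n,n)\le\kappa\exp(-\log^\alpha\kappa).$$

*Proof.* The upper bound in (i) is attained by damped Newton [15, Theorem 2]. For the lower bound, let $f$ be a function on $\mathbb R^{n-m+1}$ with $L_c$-Lipschitz gradient and $f(0)-\inf f\le\Delta_c/4$. Define

$$c(x',x'')=\big(f(x')-f(0)+\Delta_c,\ \sigma x''\big),\qquad x''\in\mathbb R^{m-1},\qquad x_0=0.$$

This instance has no $\epsilon$-feasible point, and its irregular points are exactly those with $\|\nabla f(x')\|<\sigma$. Suppose that a method has $\mathbb ET_\epsilon\le T$ on all instances. By Markov's inequality, it finds such a point within $2T$ calls with probability at least $1/2$. The cited result gives $T=\Omega(\kappa)$.

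Part (ii) combines Theorems 1 and 2. For (iii), we have $\kappa^{2^{1-n}}\ge\exp(2\log^\alpha\kappa)$, whereas the other factors in Theorem 1 are at most $\exp(O((\log\log\kappa)^2))$. □

By part (iii), any lower bound of order $\kappa/\mathrm{polylog}\,\kappa$ for randomized methods on square systems must use dimension at least $(1-o(1))\log_2\log\kappa$.

## 6 Conclusion

In fixed dimension, whether the damped Newton rate is optimal depends on the number of equations. It is optimal when the unknowns outnumber the equations by at least six. It is never optimal for square systems, where a randomized method saves a polynomial factor under the same iteration-wise regularity. Polynomially many calls remain necessary for all $n\ge2$.

Three questions are left open. The first is the exact exponent for square systems, which lies between $1/4$ and $1-2^{1-n}$. The second is whether deterministic methods can also save a polynomial factor in every dimension. The third is whether such a saving is possible for all $m$ when $1\le n-m\le4$.
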